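# Online-Optimized RAG in the Long Run: Near-Quadratic Regret and a log\* Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-Optimized RAG (ORAG; Pan, Li and Wang, 2025) adapts tool embeddings during deployment, using an unbiased, exploration-free stochastic gradient of the cross-entropy loss. We ask what happens when it is left running. We study the algorithm without its optional projection, on i.i.d. streams of unit-norm queries for which optimal embeddings exist. For every constant learning rate, the expected fraction of the first $T$ rounds spent within any fixed distance of the optimum is $O(1/\log^*T)$, where $\log^*$ is the iterated logarithm, and the expected regret is $\Omega(T^2/\log^*T)$. If there are at least three tools and each can be correct for any query, we find the exact order: $T^2/\log^*T$ when distinct queries are orthogonal, and $T^2$ otherwise. If the queries have a density, the regret is $T^{2+o(1)}$ almost surely. When both extra conditions hold, the schedule $c/\sqrt t$ converges almost surely to the optimum, yet its expected regret is at least linear. All results are asymptotic in $T$ with the schedule held fixed.

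## 1 Introduction

Tool-using language agents often choose a tool by comparing a query embedding with a table of tool embeddings. Pan, Li and Wang (2025) propose to improve this table during deployment. Their algorithm, ORAG, samples a tool from the softmax of the scores, observes whether it succeeds, and takes an importance-weighted gradient step. The loss is convex, the gradient estimate is unbiased, and no exploration is added. They prove $O(\sqrt T)$ regret for a learning rate tuned to the horizon, assuming that the correct tool always has probability at least some $\underline p>0$. For practice they suggest a small constant rate or the schedule $c/\sqrt t$.

However, a deployed system has no horizon, and $\underline p$ is a property of the algorithm's own trajectory. What do the embeddings look like if ORAG is never switched off? Experience with stochastic gradient descent suggests that a small constant rate produces a stationary distribution near the optimum (Dieuleveut et al., 2020). We show that no constant rate does. Earlier work is discussed in Appendix A.

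We consider unprojected ORAG on i.i.d. streams of unit-norm queries whose population loss has a minimizer, and make four contributions.

- **No constant learning rate is stable.** There is no stationary distribution, and the expected regret is $\Omega(T^2/\log^*T)$. Never updating the embeddings costs only $O(T)$.
- **Exact rates.** With at least three tools, each possible for every query, the expected regret under a constant rate is $\Theta(T^2/\log^*T)$ if distinct queries are orthogonal and $\Theta(T^2)$ otherwise. On a single repeated query, the retriever spends almost all its time nearly certain of one tool, and it is certain of each tool as often as that tool is correct.
- **Almost every run is affected.** If queries have a density, the regret under a constant rate is $T^{2+o(1)}$ with probability one.
- **Decaying rates converge, but not in expectation.** Under both extra conditions, every schedule $ct^{-\alpha}$ with $0<\alpha<1$ converges almost surely and has expected regret $\Omega(T)$.

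## 2 Problem Setup

### 2.1 The algorithm and its regret

There are $I\ge2$ tools, whose embeddings are the rows of $\Theta\in\mathbb R^{I\times d}$. For a query $q$ with correct tool $y$, let
$$p(q,\Theta)=\operatorname{softmax}(\Theta q),\qquad l(\Theta;(q,y))=-\log p_y(q,\Theta).$$
ORAG starts from an arbitrary fixed $\Theta_1$. In round $t$ it samples $i_t\sim p_t=p(q_t,\Theta_t)$ and sets
$$\Theta_{t+1}=\Theta_t-\eta_t\Big(p_t-\frac{\mathbb 1\{i_t=y_t\}}{p_{t,i_t}}\,e_{i_t}\Big)q_t^\top .$$
For constant $\eta_t$ this is Algorithm 1 of Pan et al. without the optional projection, which is the version treated in their regret proof. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T l(\Theta_t;(q_t,y_t))-\inf_\Theta\sum_{t=1}^T l(\Theta;(q_t,y_t)).$$

### 2.2 The query stream

Throughout, the pairs $(q_t,y_t)$ are i.i.d. with law $\mu$, and $\|q_t\|_2=1$. Let $F(\Theta)=\mathbb E\,l(\Theta;(q,y))$. Each result states which of the following conditions it uses.

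**Assumption 1 (an optimum exists).** $F$ attains its minimum $F^*$.

**Assumption 2 (every tool is possible).** $I\ge3$, and $\mathbb P(y=i\mid q)>0$ almost surely for every $i$.

**Assumption 3 (density).** $d\ge2$, and $q$ has a density on the unit sphere.

Assumption 2 implies Assumption 1 (Lemma 3.1). For $I\geq 3$, it holds for every well-specified softmax model and under any positive amount of uniform label noise.

The infimum in the regret lies in $[0,T\log I]$ and has mean at most $TF^*$. Therefore
$$\sum_{t\le T}\big(\mathbb EF(\Theta_t)-F^*\big)\le\mathbb E\,\mathrm{Reg}_T\le\sum_{t\le T}\mathbb EF(\Theta_t).\tag{1}$$

We write $\log^*T$ for the number of times that $\log$ must be applied to $T$ to reach a value at most $1$. Positive constants $c,C$ may change from line to line. They may depend on $\mu$, $\Theta_1$, the schedule and any fixed auxiliary exponents, but not on $T$.

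## 3 Online-Optimized RAG: Dynamics of the Embeddings

We begin with an informal explanation. Suppose that one query repeats, tool $j$ is correct with probability $a_j$, and tool $i$ leads by a large score margin $L$. Failures of tool $i$ shrink this lead by about $\eta(1-a_i)$ per round. Meanwhile, a trailing tool $j$ succeeds with the tiny probability $a_jp_j$ and then gains the huge amount $\eta/p_j$. These rare events create new lead at expected rate $\sum_{j\ne i}\eta a_j=\eta(1-a_i)$.

The two rates are equal. In expectation, the lead is therefore moved from scale $L$ to scale $e^L$ without loss. The scales $L,e^L,e^{e^L},\dots$ should take up comparable amounts of time, and about $\log^*T$ of them fit into $T$ rounds.

To make this rigorous, we remove the directions that do not affect predictions. Let $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/I$, and let $\Pi$ project onto the span of the support of $q$. Put
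$$X_t=P\Theta_t\Pi,\qquad r_t=\|X_t\|,$$
where matrices carry the Frobenius norm. Then $X_t$ is a Markov chain on $\mathcal S=\{P\Theta\Pi:\Theta\in\mathbb R^{I\times d}\}$ with the same predictions as $\Theta_t$.

For a state $X$ of norm $r$ and a fresh pair $(q,y)$, write
$$z=Xq,\quad p=\operatorname{softmax}(z),\quad \pi=p_y,\quad \ell=-\log\pi,\quad m=p^\top z,\quad s=\eta/\pi .$$
One step with rate $\eta$ leads to
$$X'=X-\eta u+\chi sv,\qquad u=Ppq^\top,\quad v=Pe_yq^\top,\quad \chi\sim\mathrm{Bernoulli}(\pi).$$
Here $\|v\|=\sigma:=\sqrt{1-1/I}$. We write $r'=\|X'\|$, and $\mathcal Dg(X)=\mathbb Eg(X')-g(X)$ for the drift of a function $g$.

**Lemma 3.1.** *Assumption 2 implies Assumption 1. Under Assumption 1, $F$ has a unique minimizer $X^*$ in $\mathcal S$, and there is $\kappa\in(0,1)$ such that, for all $X\in\mathcal S$, the event $\mathcal A_X=\{\max_iz_i-z_y\ge\kappa r\}$ has probability at least $\kappa$, and*
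$$\kappa r\le F(X)\le2r+\log I.$$

The next lemma is the main tool. Although the mean update descends a coercive convex loss, a convex function asymptotic to the norm drifts upward. Define
$$w(r)=(\sqrt r-1)_+^2,\qquad W(X)=w(\|X\|),\qquad \Gamma(X)=\mathbb E\big[(\sigma-m/r)\,\mathbb 1\{\pi\le\eta/r^2\}\big].$$
The integrand of $\Gamma$ is nonnegative because $m=\langle X,u\rangle\le\sigma r$.

**Lemma 3.2.** *Suppose Assumption 1 holds, and fix $\eta_1>0$. There is $C_0\ge4$ such that, for all $\eta\in(0,\eta_1]$ and $r\ge R(\eta):=C_0(1+|\log\eta|)^2$, we have $\mathcal A_X\subseteq\{\pi\le\eta/r^2\}$ and*
$$\mathcal DW(X)\ge\frac\eta2\big(\kappa r^{-1/2}+\Gamma(X)\big).$$

When queries have a density, every power $r^\beta$ with $0<\beta<1$ drifts downward.

**Lemma 3.3.** *Suppose Assumptions 1 and 3 hold, and fix $\beta\in(0,1)$ and $\eta_1>0$. There are $c,R_\beta>0$ such that*
$$\mathcal D(r^\beta)\le-c\eta r^{\beta-1}\qquad\text{for all }\eta\in(0,\eta_1],\ r\ge R_\beta .$$
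*If $\eta_t\le\eta_1$ and $\sum_t\eta_t=\infty$, then almost surely $r_t\le R_\beta$ infinitely often.*

Finally, under a constant rate the chain can leave any ball, and it can come down only slowly.

**Lemma 3.4.** *Fix a constant rate $\eta>0$.*

*(i) For all $R,R'$ there are $n$ and $c>0$ such that, from every state of norm at most $R$, the norm after $n$ steps is at least $R'$ with probability at least $c$.*

*(ii) Every step satisfies $r'^2\ge r^2-2\eta r+\frac12\|X'-X\|^2-C$. In particular, $r'\ge r-C$.*

## 4 Theoretical Analysis

All proofs are in Appendix B. The first theorem needs only the existence of optimal embeddings.

**Theorem 4.1.** *Under Assumption 1, for every constant rate $\eta>0$ and every initialization,*
$$L_T:=\sum_{t\le T}\mathbb E(1+r_t)^{-1/2}=O\Big(\frac T{\log^*T}\Big),\qquad \mathbb Er_T=\Omega\Big(\frac T{\log^*T}\Big).$$
*The chain $X_t$ has no stationary distribution, and for large $T$,*
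$$\frac{cT^2}{\log^*T}\le\mathbb E\,\mathrm{Reg}_T\le CT^2 .$$

The bound on $L_T$ shows that any bounded set is occupied for an expected $O(T/\log^*T)$ rounds, even if the algorithm starts at the optimum. Both ends of the regret range occur, and under Assumption 2 nothing between them does.

**Theorem 4.2.** *Under Assumption 2, for every constant rate $\eta>0$ and every initialization,*
$$\mathbb E\,\mathrm{Reg}_T=\begin{cases}\Theta(T^2/\log^*T)&\text{if the support of }q\text{ is an orthonormal set},\\ \Theta(T^2)&\text{otherwise.}\end{cases}$$

For a single query we can also identify the limiting law of the predictions.

**Corollary 4.3.** *Suppose one query repeats, $I\ge3$, and $y\sim a$ with all $a_i>0$. Fix a constant rate $\eta>0$, and let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. Then*
$$\mathbb E\big(1-\|p_\tau\|_2^2\big)=\Theta(1/\log^*T),\qquad \|\mathbb Ep_\tau-a\|_2=O(1/\log^*T).$$
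*Consequently, $p_\tau$ converges in law to the vertex $e_Y$, where $Y\sim a$.*

The expected success rate tends to $\sum_ia_i^2$, exactly as for the optimal prediction $p=a$. The long-run mean success rate therefore does not reveal the failure. The ranking does suffer: the top-ranked tool is correct with limiting probability $\sum_ia_i^2$ instead of $\max_ia_i$. For $a=(0.6,0.3,0.1)$, this is $0.46$ instead of $0.6$, whatever the learning rate.

Rare runs can dominate an expectation. The next theorem shows that, for queries with a density, near-quadratic regret is typical.

**Theorem 4.4.** *Under Assumptions 1 and 3, for every constant rate $\eta>0$ and every initialization, $\mathrm{Reg}_T=T^{2+o(1)}$ almost surely.*

With decaying rates, typical and expected behavior separate.

**Theorem 4.5.** *Let $\eta_t=\eta_1t^{-\alpha}$ with $\eta_1>0$ and $0<\alpha<1$, and take any initialization.*

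*(i) Under Assumption 2, $\liminf_t\mathbb E[F(\Theta_t)-F^*]>0$. Hence $\mathbb E\,\mathrm{Reg}_T=\Omega(T)$.*

*(ii) Under Assumptions 1 and 3, $X_t\to X^*$ almost surely.*

We add two remarks.

**The probability floor.** These results do not contradict the conditional, horizon-tuned guarantee of Pan et al. They show that its hypothesis fails for an indefinite run. Under a constant rate, a deterministic floor $\underline p$ would give $O(T)$ regret, contrary to Theorem 4.1. Under Assumptions 2 and 3 with the schedule $c/\sqrt t$, almost every run has its own floor by Theorem 4.5(ii), but this does not control the expected regret.

**Scope.** For small $\eta$, our proofs take effect only at very large horizons. They make no prediction about the experiments of Pan et al., which use a few thousand AdamW updates. Projecting onto a bounded set keeps the importance weights bounded and removes the mechanism.

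## 5 Conclusion

On i.i.d. streams of unit-norm queries that admit an optimum, unprojected ORAG has no stable constant learning rate. Its rare, large corrections offset in expectation the progress made by its ordinary steps. The resulting regret is near-quadratic, and under Assumption 2 its exact order depends only on whether distinct queries are orthogonal. For indefinite deployment, a small learning rate cannot replace a safeguard such as projection. We leave open whether Theorems 4.4 and 4.5(ii) hold without a density.

## Appendix A: Related Work

### A.1 Learning from success and failure

Bandit multiclass methods usually control their importance weights by mixing in uniform exploration (Kakade et al., 2008; Hazan and Kale, 2011; Foster et al., 2018; Shibukawa et al., 2025). Their guarantees do not describe ORAG, which omits this step.

The closest negative results are those of Chung et al. (2021) and Mei et al. (2021). They show that on-policy natural policy gradient, which also divides by the sampling probability, can commit to a suboptimal action with positive probability. Their objective is nonconcave, with its optimum at infinity. Here the objective is convex with a finite optimum, and we obtain the exact order of the regret. In the positive direction, Mei et al. (2025) prove convergence of the gradient bandit algorithm for arbitrary constant rates. The updates of that algorithm are bounded.

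### A.2 Stability of stochastic recursions

Constant-step SGD has a stationary law under strong convexity and suitable smoothness, noise and step-size conditions (Dieuleveut et al., 2020). Multiplicative noise can give that law power tails (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). We are not aware of an earlier $\log^*$ law for a stochastic gradient method.

Ruling out positive recurrence through a submartingale with bounded mean increments is a classical idea (Meyn and Tweedie, 2009, Chapter 11). Our additions are the submartingale of Lemma 3.2 and the truncation argument that turns it into rates. Theorem 4.5(i) is analogous to the result of Hutzenthaler et al. (2011) that rare explosive paths destroy moment convergence of Euler's method. The proof of Theorem 4.5(ii) follows the standard recurrence-and-trapping scheme of Kushner and Clark (1978).

## Appendix B: Appendix for Proofs

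We first record some elementary facts. Since $\|u\|^2=\|p\|_2^2-1/I\le\sigma^2$, we have $\mathbb E\|X'-X\|\le2\eta$. Under a constant rate this gives
$$\mathbb E\max_{t\le T}r_t\le r_1+2\eta T.\tag{2}$$

The coordinates of $z$ sum to zero, $\|z\|_2\le r$, and $\langle X,v\rangle=z_y$. The quantity $\log\sum_ie^{z_i}$ is at least both $\max z$ and $\log I$. It equals $z_y+\ell$, and it also equals $m$ plus the entropy of $p$. Hence
$$m\ge0,\qquad \max z-\log I\le m\le\max z,\qquad \ell-\log I\le m-z_y\le\ell,\qquad z_y\ge-\ell.\tag{3}$$
Also $0\le\ell-(\max z-z_y)\le\log I$, so $1/\pi\le Ie^{2r}$. For fixed $(q,y)$, the loss $\ell$ is $2$-Lipschitz in $X$.

Finally, $w$ is convex, nondecreasing and $1$-Lipschitz. It satisfies $r-2\sqrt r\le w(r)\le r$, and $w'(r)=1-r^{-1/2}$ for $r\ge1$. Thus $W$ is convex and $1$-Lipschitz.

### B.1 Proof of Lemma 3.1

For nonzero $U\in\mathcal S$, the vector $Uq$ is nonzero with positive probability, and it is then nonconstant. Thus $F$ is strictly convex on $\mathcal S$.

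Let $G(U)=\mathbb E[\max(Uq)-(Uq)_y]$. This function is continuous, positively homogeneous and at most $F$. Under Assumption 2, $G(U)>0$ for all $U\neq0$. Then $F$ is coercive on $\mathcal S$, so Assumption 1 holds.

Now suppose Assumption 1 holds. If $G(U)=0$ for some $U\ne0$, then $y$ almost surely indexes a largest coordinate of $Uq$. Moving in direction $U$ then strictly decreases $F$ from every point, a contradiction. By compactness, $G(X)\ge4\kappa r$ for some $\kappa\in(0,1)$. Since $\max z-z_y\le2r$,
$$4\kappa r\le\kappa r+2r\,\mathbb P(\mathcal A_X).$$
This gives $\mathbb P(\mathcal A_X)\geq\kappa$, the case $r=0$ being trivial. The bounds on $F$ follow from $G\le F$ and $1/\pi\le Ie^{2r}$. ∎

### B.2 Proof of Lemma 3.2

Choose $C_0$ so large that $r\ge R(\eta)$ implies $r\ge\max(4,\eta_1)$ and
$$5+2\log r+|\log\eta|\le\kappa\sqrt r/5.\tag{4}$$
On $\mathcal A_X$ we then have $\pi\le e^{-\kappa r}\le\eta/r^2$. Put $\Delta=\mathbb E[W(X')\mid q,y]-W(X)$.

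*Case $\pi>\eta/r^2$.* By convexity and (3),
$$\Delta\ge\eta w'(r)\frac{z_y-m}r\ge-\frac{\eta\ell}r\ge-\eta\,\frac{2\log r+|\log\eta|}r .$$

*Case $\pi\le\eta/r^2$.* If $\chi=0$, convexity gives $W(X')-W(X)\ge-\eta w'(r)m/r$, and this lower bound is nonpositive. If $\chi=1$, the Lipschitz property gives
$$W(X')\ge W(sv)-r-\eta\ge\sigma s-2\sqrt s-r-\eta.\tag{5}$$
Using $\pi s=\eta$ and $W(X)\le r$, we obtain
$$\begin{aligned}\Delta&\ge\eta\Big(\sigma-w'(r)\frac mr\Big)-2\sqrt{\eta\pi}-\pi(2r+\eta)\\&\ge\eta\Big[\frac12\Big(\sigma-\frac mr\Big)+\frac\sigma{\sqrt r}-\frac5r\Big].\end{aligned}$$
The second line uses $\sigma-w'(r)m/r=w'(r)(\sigma-m/r)+\sigma r^{-1/2}$ and $w'(r)\ge1/2$.

The second case has probability at least $\kappa$. Averaging and applying (4) gives
$$\mathcal DW\ge\eta\big[\Gamma/2+(\sigma-1/5)\kappa r^{-1/2}\big].$$
Since $\sigma\ge1/\sqrt2>7/10$, the lemma follows. ∎

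### B.3 Proof of Lemma 3.3

Fix a small $\delta\in(0,1)$, and put $\Delta=\mathbb E[r'^\beta\mid q,y]-r^\beta$. Since $s\ge\eta$,
$$r'^2\le r^2-2\eta m+\eta^2+\chi(2sz_y+3s^2).$$
If $s\le\delta r$, concavity of $x^{\beta/2}$ gives
$$\Delta\le\eta\beta r^{\beta-1}\Big[-\frac{m-z_y}r+\frac\eta{2r}+2\delta\Big].$$
If $s>\delta r$, we first use $r'^\beta\le\|X-\eta u\|^\beta+\chi s^\beta$ and get
$$\Delta\le\eta\beta r^{\beta-1}\Big[-\frac mr+\frac\eta{2r}\Big]+\eta s^{\beta-1}.$$

Because $z$ sums to zero, $\max z\ge(\max z-\min z)/I$. By (3), both $m$ and $m-z_y$ are therefore at least $(\kappa r/I)\mathbb 1_{\mathcal A_X}-\log I$. Hence
$$\frac{\mathcal D(r^\beta)}{\eta r^{\beta-1}}\le-\frac{\beta\kappa^2}I+\frac Cr+2\delta+\delta^{1-\beta}+\frac1\delta\,\mathbb P(\delta r<s<r/\delta).$$

Put $\lambda=\log(\delta r/\eta)$, which tends to infinity with $r$, uniformly in $\eta\le\eta_1$. On the last event, the difference $b$ of some two rows of $X$ satisfies
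$$\lambda-\log I\le b^\top q\le\lambda+2\log(1/\delta).$$
This forces $\|b\|_2\ge\lambda-\log I$. So $q$ lies in one of at most $I^2$ slabs, determined by $X$, of width $O(1/\lambda)$. By Assumption 3, their probability tends to zero uniformly. Choosing $\delta$ small and then $R_\beta$ large proves the drift bound.

For recurrence, start at any fixed time and stop when $r_t\le R_\beta$. The stopped process $r_t^\beta$ is a nonnegative supermartingale, so it converges. The drift bound also shows that $\sum\eta_tr_t^{\beta-1}$, summed until the stopping time, is almost surely finite. As $\sum_t\eta_t=\infty$, the stopping time is almost surely finite. ∎

### B.4 Proof of Lemma 3.4

(i) Take $(q_0,y_0)$ in the support of $\mu$. Consider the path on which this pair arrives and succeeds in every round. The margin $\gamma=\min_{j\ne y_0}(z_{y_0}-z_j)$ starts at $-2R$ or above. In each round it increases by at least
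$$\eta(1/\pi-\pi)\ge\eta(1-\pi)\ge\frac{\eta}{1+e^\gamma}.$$
So for some $n=n(R,R',\eta)$, after $n$ rounds we have $\gamma\ge2R'+2$, and thus $r\ge R'+1$.

By uniform continuity on compact sets, $r\ge R'$ still holds if all $n$ queries lie in a small neighborhood of $q_0$, chosen independently of the starting state. These paths stay in a bounded set, so their success probabilities are bounded below.

(ii) Let $J=\|X'-X\|$. By (3), $\langle X,X'-X\rangle\ge-\eta r-\chi s\log(s/\eta)$. When $\chi=1$, we have $J\ge\sigma(s-\eta)$, and hence $2s\log(s/\eta)\le J^2/2+C$. Substitute these bounds into $r'^2=r^2+2\langle X,X'-X\rangle+J^2$. ∎

### B.5 Proof of Theorem 4.1

Let $R=R(\eta)$. For $H\ge R$, define $M_H=(W-w(H))_+$. If $r\le H$, then $M_H=0$, so $\mathcal DM_H\ge0$. If $r\ge H$, then $\mathcal DM_H\ge\mathcal DW\ge0$. Thus every $M_H(X_t)$ is a submartingale. Write $M=M_R$ and $f=\mathcal DM$. By Lemma 3.2,
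$$f\ge0\ \text{ everywhere},\qquad f\ge\tfrac\eta2\big(\kappa r^{-1/2}+\Gamma\big)\ \text{ for }r\ge R.\tag{6}$$

**Step 1: time at small norms produces drift.** Put $Q(H)=\sum_{t\le T}\mathbb E[f(X_t);\,r_t\le H]$. Apply Lemma 3.4(i) with $R'=2R$. On $\{r_t\le R\}$,
$$\sum_{i=0}^{n-1}\mathbb E[f(X_{t+i})\mid X_t]=\mathbb E[M(X_{t+n})\mid X_t]\ge c.$$
Since $1/\pi\le Ie^{2r}$, these $n$ steps stay in a ball of deterministic radius $\bar R$. Summing over $t\le T-n$ gives $\sum_{t\le T}\mathbb P(r_t\le R)\le C+CQ(\bar R)$. By (6), the rounds with $R<r_t\le H$ contribute at most $CQ(H)$ to $L_T$. Hence, for all $H\ge\bar R$,
$$L_T\le C+CQ(H)+TH^{-1/2}.\tag{7}$$

**Step 2: this drift forces visits to every scale.** For large $K$, consider the $1$-Lipschitz function $g=\min(M,K)$.

- If $r\le\frac13\log K$, then $r'\le r+\eta+\eta IK^{2/3}\le K$. Thus $\mathcal Dg=f$.
- If $r>2K$, then $g(X)=g(X')=K$ by Lemma 3.4(ii). Thus $\mathcal Dg=0$.
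- In the remaining range, $\mathcal Dg\ge-2\eta$.

Since $0\le g\le K$, telescoping gives
$$Q(\tfrac13\log K)\le K+2\eta\sum_{t\le T}\mathbb P\big(\tfrac13\log K<r_t\le2K\big).$$
Together with (7), this yields
$$L_T\le CK+\frac{CT}{\sqrt{\log K}}+C\sum_{t\le T}\mathbb P\big(\tfrac13\log K<r_t\le2K\big),\tag{8}$$
with $C$ independent of $K$.

Let $K_0$ be a large constant and $K_{j+1}=e^{6K_j}$. Let $N$ be the largest index with $K_N\le T$. Since $K_{j+1}\le\exp(\exp K_j)$, we have $N\ge\frac12\log^*T-C$. For $K=K_1,\dots,K_N$, the intervals in (8) are the disjoint intervals $(2K_{j-1},2K_j]$. Moreover, $\sum_{j\le N}K_j\le2T$ and $\sum_j(\log K_j)^{-1/2}<\infty$. Summing (8) gives $NL_T\le CT$, which is the first claim.

If $\nu$ were a stationary distribution, we could integrate the expected fraction of time spent in a ball over $X_1\sim\nu$. Dominated convergence would show that every ball has $\nu$-measure zero, which is impossible.

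**Step 3: one well-occupied scale makes the norm large.** Let $H_0\geq R$ be a large constant and $H_{j+1}=e^{\kappa H_j/2}$, so that $H_{j+2}\ge e^{H_j}$.

Suppose $H_j<r\le H_{j+1}$. On $\mathcal A_X$ we have $s\ge\eta H_{j+1}^2$. By (5), a success then gives $M_{H_{j+1}}(X')\ge s/2$, provided $H_0$ is large enough. Thus $\mathcal DM_{H_{j+1}}\ge\kappa\eta/2$ on this interval. The drift is nonnegative elsewhere, so for every $j$,
$$\mathbb Er_{T+1}\ge\mathbb EM_{H_{j+1}}(X_{T+1})\ge\frac{\kappa\eta}2\sum_{t\le T}\mathbb P(H_j<r_t\le H_{j+1}).$$

By Step 2, (2) and Markov's inequality, $\sum_{t\le T}\mathbb P(H_0<r_t\le T^2)\ge T/2$ for large $T$. The range $(H_0,T^2]$ is covered by $O(\log^*T)$ of the intervals. Taking the most occupied one gives $\mathbb Er_{T+1}\ge cT/\log^*T$.

The regret bounds now follow from (1), (2) and Lemma 3.1. ∎

### B.6 Proof of Theorem 4.2

**A single query.** Let $V=\sum_i(z_i-\min z)$, so that $V\ge\|z\|_2=r$. As $V$ is invariant under a common shift of the scores, we may compute its drift from the uncentered update
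$$z_i'=z_i-\eta p_i+\chi s\,\mathbb 1\{i=y\}.$$
Under this update, $\sum_iz_i$ has drift zero. A coordinate can fall below $\min z$ only if $z_i<\min z+\eta$, and in that case $p_i\le e^\eta\min p$. Thus $\min z'\ge\min z-\eta e^\eta\min p$. Also $\min p\le e^{-(\max z-\min z)}\le e^{-V/I}$. Therefore
$$\mathcal DV\le C\min p\le Ce^{-r/I}.\tag{9}$$
By Theorem 4.1,
$$\max_{t\le T+1}\mathbb Er_t\le V(X_1)+CL_T=O(T/\log^*T).\tag{10}$$

**Orthonormal support.** For each query $b$ in the support, $X_tb$ moves only when $b$ arrives. It is a single-query chain run for an independent binomial number of steps. Applying (10) to each $b$ and summing gives $\max_{t\le T}\mathbb Er_t=O(T/\log^*T)$. Now use (1) and Lemma 3.1. The matching lower bound is in Theorem 4.1.

**All other supports.** Call an atom $b$ of the query law *isolated* if almost surely $q=b$ or $q\perp b$. Distinct isolated queries are orthogonal. As the support is not orthonormal, the non-isolated queries have positive probability.

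Let $\mu'$ be $\mu$ conditioned on a non-isolated query. It satisfies Assumption 2 and has no isolated query. The component of $X_t$ on the span of its queries is the chain for $\mu'$, run for an independent binomial number of steps. It therefore suffices to prove $\mathbb Er_T=\Omega(T)$ when there is no isolated query.

In that case we claim that $\liminf_{\|X\|\to\infty}\Gamma(X)>0$. Otherwise there are states $X^{(n)}$ with
$$\|X^{(n)}\|\to\infty,\qquad X^{(n)}/\|X^{(n)}\|\to U,\qquad \Gamma(X^{(n)})\to0.$$
For any $(q,y)$ with $(Uq)_y<\max(Uq)$, we eventually have $\pi\le\eta/r^2$, and $m/r\to\max(Uq)$ by (3). Fatou's lemma and Assumption 2 imply that, almost surely,
$$Uq=0\qquad\text{or}\qquad\max(Uq)=\sigma.$$

In the second case, $\langle U,Pe_jq^\top\rangle=\sigma$ for some $j$. Equality in the Cauchy–Schwarz inequality gives $U=Pe_jq^\top/\sigma$. For $I\ge3$, no two of the vectors $Pe_j$ are parallel, so this equation determines a unique query $b$. Since $Uq\ne0$ with positive probability, $b$ is an atom. Moreover, $Uq=0$ means $q\perp b$. Thus $b$ is isolated, a contradiction.

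By the claim and (6), $f\ge c$ outside some ball. Hence
$$\mathbb Er_{T+1}\ge\mathbb EM(X_{T+1})\ge c(T-CL_T)=\Omega(T).$$
By (1) and Lemma 3.1 the regret is $\Omega(T^2)$, which matches Theorem 4.1. ∎

### B.7 Proof of Corollary 4.3

For a single query, $m$ and $u$ do not depend on $y$. For $r\ge R(\eta)$, Lemmas 3.1 and 3.2 give
$$\Gamma\ge\kappa(\sigma-\|u\|)\ge\tfrac\kappa2(\sigma^2-\|u\|^2)=\tfrac\kappa2\big(1-\|p\|_2^2\big).$$
By (6) and (10),
$$\sum_{t\le T}\mathbb E\big(1-\|p_t\|_2^2\big)\le CL_T+C\,\mathbb EM(X_{T+1})=O(T/\log^*T).$$
Conversely, $1-\|p\|_2^2\ge1-\max p\ge\min p$. By (9) and Theorem 4.1, the same sum is at least $c(\mathbb Er_{T+1}-V(X_1))=\Omega(T/\log^*T)$.

Unbiasedness gives $\mathbb E[(X_{T+1}-X_1)q]=\eta T(a-\mathbb Ep_\tau)$, so (10) proves the second estimate. Every weak limit of $p_\tau$ is thus supported on the vertices of the simplex and has mean $a$. This determines the limit. ∎

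### B.8 Proof of Theorem 4.4

Fix $\varepsilon\in(0,1/4)$. Apply Markov's inequality to (2) along powers of two. By Borel–Cantelli, almost surely $\max_{t\le T}r_t=O(T^{1+\varepsilon})$, and so $\mathrm{Reg}_T\le O(T^{2+\varepsilon})$.

For the lower bound, apply Lemma 3.3 with $\beta=1-\varepsilon$, and let $\mathcal B=\{r\le R_\beta\}$.

**Step 1: a descent through norms of order $k$ can produce a jump of order $e^k$.** We claim that, for large $k$ and from any state with $r\ge2k/\kappa$,
$$\mathbb P\big(\text{the norm reaches }\eta e^k/4\text{ before the chain enters }\mathcal B\big)\ge ce^{-(1+\varepsilon)k}.\tag{11}$$

By recurrence and Lemma 3.4(ii), the chain visits a state $X_0$ with norm in $[k/\kappa,2k/\kappa]$ before it enters $\mathcal B$. Restart the clock there. Let $\zeta$ be the first time at which $r\le k/4$ or the preceding step had length greater than $\varepsilon k/2$. Let $\mathcal E$ be the event that the chain reaches $r\le k/4$ without such a long step.

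We first show that $\mathbb P(\mathcal E)\ge c$. Put $\delta=(\varepsilon\kappa)^2/200$. From a norm $\rho\in(k/4,2k/\kappa]$, run the chain until its norm leaves $((1-\delta)\rho,(1+\delta)\rho)$. Optional stopping for $r^\beta$ shows that it leaves downward with probability at least $1-(1+\delta)^{-\beta}$. In that case, Lemma 3.4(ii) shows that every step taken satisfies
$$\|X'-X\|^2\le8\delta\rho^2+8\eta\rho+C\le(\varepsilon k/2)^2$$
for large $k$. The number of consecutive downward exits needed to reach $r\le k/4$ is bounded independently of $k$. Hence $\mathbb P(\mathcal E)\ge c$.

Now fix any pair $(q,y)\in\mathcal A_{X_0}$. On $\mathcal E$, the value $l(X_t;(q,y))$ starts at $k$ or above, ends at most at $k/2+\log I<k$, and changes by at most $\varepsilon k$ per step. So it lies in $[k,(1+\varepsilon)k]$ at some $t<\zeta$. Let $h(X)=\mathbb E[e^{-\ell}\mathbb 1\{\ell\ge k\}]$, which is the probability of a success with $\ell\ge k$. Integrating over $\mathcal A_{X_0}$ gives
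$$\sum_{t<\zeta}h(X_t)\ge\kappa e^{-(1+\varepsilon)k}\qquad\text{on }\mathcal E.$$

Such a success has step length at least $\sigma\eta(e^k-1)>\varepsilon k/2$, so at most one occurs in the rounds $t<\zeta$. The probability that one occurs is therefore $\mathbb E\sum_{t<\zeta}h(X_t)$. After it, $r'\ge\eta e^k/4$ by Lemma 3.4(ii). This proves (11).

**Step 2: iteration.** For $R'>R_\beta$, let $\phi(K)$ be the infimum, over states of norm at least $R'$, of the probability of reaching $r\ge K$ before $\mathcal B$. Then $\phi(K)=1$ for $K\le R'$. Taking $k=\log(4K/\eta)$ in (11) gives, for large $K$,
$$\phi(K)\ge cK^{-1-\varepsilon}\phi(C\log K),$$
with constants independent of $R'$. Choose $R'$ so that, for all $K\ge R'$, this inequality holds, $1\le C\log K\le K/2$, and $cK^\varepsilon\ge(C\log K)^{1+2\varepsilon}$. Induction over dyadic ranges gives $\phi(K)\ge K^{-1-2\varepsilon}$ for all $K\ge1$.

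**Step 3: hitting times and regret.** Let $\tau_K$ be the first time with $r_t\ge K$. A *trial* starts in $\mathcal B$, takes the $n$ steps of Lemma 3.4(i) for the radii $R_\beta,R'$, and then continues until the chain is in $\mathcal B$ or has $r\ge K$. Each trial reaches $K$ with conditional probability at least $cK^{-1-2\varepsilon}$.

Between $R_\beta$ and $K$, the drift of $r^\beta$ is at most $-cK^{-\varepsilon}$. So each trial, and the initial wait for $\mathcal B\cup\{r\ge K\}$, has conditional mean length at most $CK^\varepsilon$. Hence $\mathbb E\tau_K\le CK^{1+3\varepsilon}$. By Markov's inequality and Borel–Cantelli, almost surely $\tau_K\le K^{1+4\varepsilon}$ for all large $K=2^j$.

By Lemma 3.4(ii), $r_t\ge K/2$ for $cK$ rounds after $\tau_K$. In each of these rounds, the loss is at least $\kappa K/2$ with conditional probability at least $\kappa$. By Azuma's inequality, their total loss is at least $c'K^2$, except with probability $e^{-c'K}$. Another use of Borel–Cantelli shows that, almost surely, for all large $T$,
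$$\mathrm{Reg}_T\ge cT^{2/(1+4\varepsilon)}-T\log I .$$
Let $\varepsilon$ tend to zero along a sequence. ∎

### B.9 Proof of Theorem 4.5

**Part (i).** Choose $C_1$ so that $R_t:=C_1(1+\log t)^2\ge R(\eta_t)$ for all $t$, and put $Z_t=(W(X_t)-w(R_t))_+$. On $\{Z_t>0\}$, Lemma 3.2 gives
$$\mathbb E[Z_{t+1}\mid X_t]\ge Z_t+\tfrac\kappa2\eta_tr_t^{-1/2}-d_t,\qquad d_t:=R_{t+1}-R_t=O\Big(\frac{\log t}t\Big).$$

Let $t$ be large. If $r_t\le t^{1-\alpha}$, the middle term is at least $ct^{-(1+\alpha)/2}\ge d_t$. If $r_t>t^{1-\alpha}$, then $Z_t\ge t^{1-\alpha}/2$, so $d_t\le\epsilon_tZ_t$ with $\epsilon_t=2d_tt^{\alpha-1}$. In both cases, and trivially when $Z_t=0$,
$$\mathbb E[Z_{t+1}\mid X_t]\ge(1-\epsilon_t)Z_t.$$
The sequence $\epsilon_t$ is summable. So $\liminf_t\mathbb EZ_t>0$, provided that $\mathbb P(r_n>R_n)>0$ for arbitrarily large $n$.

To check this, take $q_0$ in the support of the query law. Consider the path on which $q_0$ always arrives and the lower-scoring of tools $1$ and $2$ is correct and sampled, with ties broken arbitrarily. Then $\pi\le1/2$, so $z_1+z_2-2z_3$ increases in round $t$ by
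$$\eta_t(1/\pi-p_1-p_2+2p_3)\ge\eta_t.$$
On this path, $r_n\ge cn^{1-\alpha}>R_n$ for large $n$. For each such $n$, the inequality $r_n>R_n$ persists when the labels are kept and the queries are perturbed slightly. By Assumption 2, the perturbed paths have positive probability.

Finally, let $t$ be large. If $Z_t>0$, Lemma 3.1 gives $F(X_t)-F^*\ge\kappa r_t-\log I\ge\kappa Z_t/2$. The bound $F(X_t)-F^*\geq\kappa Z_t/2$ is trivial if $Z_t=0$. Take expectations and apply (1).

**Part (ii).** Let $D_t=\|X_t-X^*\|^2$. By Lemma 3.3, there is a constant $\Lambda\ge1$ such that almost surely $D_t\le\Lambda$ infinitely often. Fix $\rho\in(0,1)$.

On $\{\rho\le D_t\le4\Lambda\}$, the gradient estimate is bounded and $F(X_t)-F^*$ is bounded away from zero. Convexity and unbiasedness give, on this event and for large $t$,
$$D_{t+1}\le D_t-2c\eta_t+\eta_t\xi_t.$$
Here $\xi_t$ is a bounded martingale difference, which we set to zero off the event.

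By Hoeffding's lemma, for a small constant $c'$, the process $\exp\big(\frac{c'}{\eta_n}\sum_{t=n}^{n'}\eta_t(\xi_t-c)\big)$ is a supermartingale in $n'$. Ville's inequality yields
$$\mathbb P\Big(\sup_{n'\ge n}\sum_{t=n}^{n'}\eta_t(\xi_t-c)\ge\rho\Big)\le e^{-c'\rho/\eta_n},$$
which is summable in $n$. Thus, almost surely, every sufficiently late interval $[n,n']$ on which $\rho\le D_t\le4\Lambda$ satisfies
$$D_{n'+1}\le D_n+\rho-c\sum_{t=n}^{n'}\eta_t.$$

Since $\sum_t\eta_t=\infty$, a late visit to $\{D\le\Lambda\}$ is followed by a visit to $\{D<\rho\}$. A late step from $\{D<\rho\}$ ends with $D\le2\rho$. The last display then keeps $D\le3\rho$ until it next falls below $\rho$. Hence $\limsup_tD_t\le3\rho$ almost surely. Letting $\rho$ tend to zero along a sequence completes the proof. ∎
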